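# On the Optimality of Accelerated Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated Perceptrons separate $n$ examples with margin $\gamma$ in $O(\sqrt{\log n}/\gamma)$ iterations, and maximize the margin at rate $O(\log n/(\gamma T^2))$. The best known lower bound for separation is $\tilde\Omega(\gamma^{-2/3})$, and it is attained by algorithms that build a large model of the data matrix. In this paper, we show that the exponents of accelerated Perceptrons are optimal for a broad class of gradient methods on the exponential risk. The methods may combine all past gradients. They see these gradients with inverse-polynomial noise, and only where the risk is polynomially bounded. Specifically, a) a method that spends $b$ bits per iteration on choosing its coefficients needs $\tilde\Omega(1/(\gamma\sqrt{b+1}))$ iterations to separate a Gaussian sample, which covers momentum, restarts, line search, conjugate gradients and L-BFGS; b) its margin gap after $T$ iterations is $\tilde\Omega(1/((b+1)\gamma T^2))$; c) for fixed nonnegative coefficients that keep the risk below its initial value, the $\log n$ factor is also necessary, even with exact gradients.

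## 1 Introduction

We study how fast a linear classifier can be found for $n$ examples that are separable with margin $\gamma$. The Perceptron needs $O(1/\gamma^2)$ iterations (Novikoff, 1962). Soheili and Peña (2012), Yu et al. (2014) and Ji et al. (2021) accelerated it. Wang et al. (2023) explained the three accelerated methods through a single no-regret dynamic, with iteration bound $O(\sqrt{\log n}/\gamma)$. They also proved that Nesterov's accelerated gradient descent (NAG) on the exponential risk comes within $O(\log n/(\gamma T^2))$ of the maximal margin.

These rates are not optimal among all algorithms. Karmarkar et al. (2026a) separate the data with $\tilde O(\gamma^{-2/3})$ matrix-vector products, matching the lower bound of Kornowski and Shamir (2024). Their algorithm maintains a model of the data of rank $\tilde O(\gamma^{-2/3})$, whereas an accelerated Perceptron only adds up gradients with prescribed weights. Could better weights, a line search or a limited-memory quasi-Newton step also beat $1/\gamma$? A lower bound that holds for all algorithms cannot rule this out. We prove one that does, at finite precision.

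**Theorem 1 (informal).** *Consider a method whose iterates are linear combinations of gradients of the exponential risk, with coefficients selected by $b$ bits per iteration. Suppose the gradients carry inverse-polynomial noise, and are unavailable where the risk has grown by more than a polynomial factor. On a Gaussian sample of $\mathrm{poly}(1/\gamma)$ examples with margin $\gamma$, the method needs $\tilde\Omega(1/(\gamma\sqrt{b+1}))$ iterations to bring the training error below $10\%$.*

Accelerated Perceptrons have $b=0$ and keep their guarantees in this model, so the bound is tight up to logarithmic factors when $b$ is polylogarithmic. We also obtain the following results.

- *Implicit bias.* The margin gap of such a method is $\tilde\Omega(1/((b+1)\gamma T^2))$. Here the risk is measured against the target margin. The rate that Wang et al. proved for NAG thus has the optimal exponents of both $T$ and $\gamma$ in this class.
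- *The price of a faster rate.* Separating in $T=\tilde O(\gamma^{-2/3})$ iterations requires $b=\tilde\Omega(T)$. Up to logarithms, this is one freshly computed coefficient for every past gradient in every iteration.
- *The $\log n$ factor.* Among methods with fixed nonnegative coefficients that never exceed the initial risk, the bound $8\log n/(\gamma T(T+1))$ of Wang et al. is optimal within a factor $64+o(1)$ as $n\to\infty$.

The result of Karmarkar et al. shows that some restriction on the algorithm is unavoidable. We do not show that each of our restrictions is needed, and we treat only the Euclidean case.

## 2 Related Work

This section reviews lower bounds for linear separation and the ideas that our proofs borrow.

**Oracle complexity of linear separation.** Kornowski and Shamir (2024) prove that deterministic algorithms need $\tilde\Omega(\gamma^{-2/3})$ two-sided matrix-vector products. Wu and Fang (2026) give lower bounds for randomized algorithms in that model. Karmarkar et al. (2025) first improved on the exponent $1$, and later attained $2/3$ (2026a; 2026b). Ouyang (2026) obtains a related $O(1/T^3)$ rate for quadratics over the $\ell_1$ ball. We know of no earlier lower bound with exponent above $2/3$, for polynomially many examples, against a class of methods that contains the accelerated Perceptrons.

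**Fixed coefficients.** Bounding first-order methods through extremal polynomials is classical (Nemirovsky, 1992). Arjevani and Shamir (2016) apply this approach to methods whose coefficients do not depend on the objective. The first step of Theorem 2 is an argument of this kind.

**Finite precision and data rates.** Greenbaum (1989) showed that conjugate gradients in finite precision behaves as though each eigenvalue were spread over a small interval. Musco et al. (2018) give matrices for which this spreading greatly increases the required polynomial degree. These works concern the Lanczos recurrence, while our bound covers every recurrence with few adaptive bits. Our central idea comes from control theory: stabilizing a noisy linear system takes a data rate at least as large as its total rate of expansion (Tatikonda and Mitter, 2004; Nair and Evans, 2004). We measure the expansion by a regularized determinant, as in the Hermitization method of Girko (1984). We then use a conformal map, in the manner of potential-theoretic analyses of Krylov methods (Driscoll et al., 1998).

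## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|\mathbf v\|_\Lambda^2=\mathbf v^\top\Lambda\mathbf v$. Logarithms are natural, and a tilde hides polylogarithmic factors.

**Linear classification.** Let $\mathbf a_i=y^{(i)}\mathbf x^{(i)}\in\mathbb R^d$, $i\in[n]$, be the signed examples. Example $i$ is misclassified by $\mathbf v$ if $\mathbf a_i^\top\mathbf v\le0$. The normalized margin is $\overline\gamma(\mathbf v)=\min_i\mathbf a_i^\top\mathbf v/\|\mathbf v\|$.

**Assumption 1.** *All $\|\mathbf a_i\|\le1$, and some unit vector $\mathbf w^*$ has $\overline\gamma(\mathbf w^*)=\gamma>0$.*

The exponential risk and its normalized negative gradient are
$$R(\mathbf v)=\frac1n\sum_{i=1}^ne^{-\mathbf a_i^\top\mathbf v},\qquad G(\mathbf v)=-\frac{\nabla R(\mathbf v)}{R(\mathbf v)}.$$
Given $\varepsilon\in(0,\gamma]$, the goal is a normalized margin above $\gamma_0=\gamma-\varepsilon$. The case $\varepsilon=\gamma$ is linear separation.

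**Gradient methods at finite precision.** A method interacts with the data as follows. It may be randomized, and may compute anything from the answers it has received.

> **Protocol 1** (gradient method at precision $\ell$)
>
> **Input:** $T$, $\gamma_0$, $\ell$. Let $\sigma=e^{-\ell}$.
>
> **for** $t=1,\dots,T$:
> 1. The method chooses real numbers $h_{t,s}$, $s<t$, and queries $\mathbf v_t=\sum_{s<t}h_{t,s}\mathbf g_s$.
> 2. The oracle draws $(\boldsymbol\nu_t,\nu_t')\sim\mathcal N(0,\sigma^2I_{d+1})$ and sets $f_t=\log R(\mathbf v_t)+\nu'_t$.
> 3. If $f_t+\gamma_0\|\mathbf v_t\|\le\ell$, it returns $f_t$ and $\mathbf g_t=G(\mathbf v_t)+\boldsymbol\nu_t$. Otherwise it reports *overflow*, and $\mathbf g_t=\mathbf 0$.
>
> **Output:** any vector in the span of $\mathbf g_1,\dots,\mathbf g_T$.

For separation, step 3 withholds the gradient where the risk exceeds about $e^\ell R(\mathbf 0)$. In general the test is applied to $\frac1n\sum_i\exp(\gamma_0\|\mathbf v\|-\mathbf a_i^\top\mathbf v)$, which is at most $1$ for every vector that achieves the target margin.

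**Definition 1.** *A method uses $b$ bits per iteration if, for each value of its random seed, the array $(h_{t,s})$ takes at most $2^{bT}$ values over all possible sequences of answers.*

Methods with prescribed step sizes and momentum have $b=0$. A restart rule adds one bit. Line search and nonlinear conjugate gradients have $b=O(\ell)$ when their scalars are stored in $O(\ell)$ bits, and L-BFGS with memory $k$ has $b=O(k\ell)$. The definition limits neither the size of the coefficients nor the number of stored gradients. The coefficients of the output are unrestricted.

## 4 Limits of Existing Accelerated Perceptrons

In this section, we first place the accelerated Perceptrons in Protocol 1, and then bound what can be gained by changing their coefficients.

### 4.1 Accelerated Perceptrons under Protocol 1

Let $B_t=t(t+1)/2$, $\mathbf m_0=\mathbf 0$ and $\mathbf m_t=B_t^{-1}\sum_{s=1}^ts\,\mathbf g_s$. By Propositions 1 and 2 of Wang et al. (2023), the smooth Perceptron and their version of the method of Ji et al. are, up to scaling,
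$$\mathbf v_0=\mathbf 0,\qquad \mathbf v_t=\mathbf v_{t-1}+\frac t4\cdot\frac{B_{t-1}\mathbf m_{t-1}+t\,\mathbf g_{t-1}}{B_t}.\tag{1}$$
Here the queries are indexed from $0$, $\mathbf g_t$ is the answer at $\mathbf v_t$, and the output is $\mathbf v_T$. Their NAG is
$$\mathbf s_0=\mathbf 0,\qquad\mathbf u_t=\mathbf s_{t-1}+\tfrac t4\mathbf m_{t-1},\qquad \mathbf s_t=\mathbf s_{t-1}+\tfrac t4\mathbf m_t,\tag{2}$$
where $\mathbf g_t$ is the answer at $\mathbf u_t$ and the output is $\mathbf s_T$. Both have $b=0$. The next proposition extends their analysis to noisy gradients. The proof is in Appendix B.1.

**Proposition 1.** *Let Assumption 1 hold, $T\ge2$ and $\ell\ge7$. Suppose that $\|(\boldsymbol\nu_t,\nu_t')\|\le\delta\le\min\{\gamma/2,T^{-2}\}$ for all $t$. Then neither (1) nor (2) overflows, and both outputs have normalized margin at least*
$$\gamma-\frac{16(\log n+6)}{\gamma T^2}.$$
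*Without noise, (1) also satisfies $R(\mathbf v_t)\le1$ for all $t$.*

The condition on the noise holds with probability $0.99$ once $\ell\ge C\log(dT/\gamma)$, for an absolute constant $C$.

### 4.2 Fixed Coefficients

The coefficients of (1) are fixed and nonnegative, and its risk never exceeds the initial value. These properties already force its rate, including the dependence on $n$. The proof is in Appendix B.2.

**Theorem 2.** *Let $n\ge6$ be even, and fix $h_{t,s}\ge0$ for $1\le s<t\le T$. Suppose the iterates $\mathbf v_t=\sum_{s<t}h_{t,s}G(\mathbf v_s)$ satisfy $R(\mathbf v_t)\le1$ on every separable set of $n$ points in the unit disc. Then for every $\gamma\in(0,1/2]$ there is such a set, with maximal margin $\gamma$, on which every nonzero nonnegative combination $\mathbf v$ of $G(\mathbf v_1),\dots,G(\mathbf v_T)$ has*
$$\overline\gamma(\mathbf v)\le\max\Big\{0,\ \gamma-\frac{\log((n-1)/3)}{8\gamma T^2}\Big\}.$$
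*In particular, separation takes $\Omega(\sqrt{\log n}/\gamma)$ iterations.*

**Remark.** The proof tests the coefficients on one data set and then defeats them on another. This does not work when the coefficients depend on the data. In that case a single instance must play both roles.

## 5 Beyond Fixed Coefficients

### 5.1 A Lower Bound for Adaptive Methods

The following is our main result. The proof is in Appendix C.

**Theorem 3.** *Let $0<\varepsilon\le\gamma\le1/2$. Let $b\ge0$, $\ell$ and $T$ be integers with*
$$\max\{40,\ 2\log((b+1)T)\}\le\ell\le T\le\frac{2^{-14}}{\ell\sqrt{(b+\ell)\gamma\varepsilon}},\tag{3}$$
*and let $n=\lceil e^{9\ell}\rceil$. There is a Gaussian distribution in dimension $d\le40(b+\ell)T$ with the following property. Draw $\mathbf a_1,\dots,\mathbf a_n$ independently from it, and run any method in Protocol 1 that uses $b$ bits per iteration. With probability at least $0.99$, the data satisfy Assumption 1 and the output $\mathbf v$ has*
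$$\mathbf a_i^\top\mathbf v\le(\gamma-\varepsilon)\|\mathbf v\|\qquad\text{for at least }n/10\text{ indices }i.$$

**Remark.** Take $\ell=\lceil K\log(1/\varepsilon)\rceil$ for any sufficiently large constant $K$, so that $n$ and $1/\sigma$ are polynomial in $1/\varepsilon$. A shorter run can be padded with dummy queries. Hence, for polylogarithmic $b$ and small $\varepsilon$, Theorem 3 and Proposition 1 show that the optimal number of iterations is
$$\tilde\Theta\big(1/\sqrt{\gamma\varepsilon}\big).$$
This is $\tilde\Theta(1/\gamma)$ for separation, and it corresponds to a margin gap of $\tilde\Theta(1/(\gamma T^2))$. For L-BFGS with memory $k$, the lower bound for separation is $\tilde\Omega(1/(\gamma\sqrt k))$.

### 5.2 The Hard Distribution

The Hessian of $\log R$ is a covariance matrix of the examples, so its trace is at most $1$. At most $k$ eigenvalues therefore exceed $1/k$. On a quadratic with such a spectrum, a polynomial of degree $2k$ can place roots on these eigenvalues and treat the rest by Chebyshev acceleration. This explains the exponent $2/3$, and shows why the usual hard quadratic cannot give our bound.

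Noise, however, excites the large eigenvalues again in every iteration. A method must either use a recurrence that is stable at these eigenvalues, or spend bits on reacting to the noise. We choose the spectrum so that $bT$ bits are not enough to gain from instability.

Set
$$N=(b+\ell)T,\quad \lambda_0=\frac1{900NT},\quad q=\frac T{T+1},\quad r=4\ell,\quad\beta=\sqrt{\gamma\varepsilon},$$
$$\psi(\zeta)=\frac{\lambda_0\zeta}{(\zeta-q)(1-q\zeta)}.$$
On the unit circle, $\psi(\zeta)=\lambda_0/|1-q\zeta|^2$ is real and positive. The distribution is $\mathcal N(\boldsymbol\mu,\Lambda)$, with independent coordinates as follows.

| Coordinates | Variance | Mean |
|---|---|---|
| One *margin* coordinate | $0$ | $\gamma$ |
| $N$ *fast* coordinates, $j\in[N]$ | $\lambda_j=\psi(e^{2\pi\mathrm ij/N})$ | $0$ |
| $r$ *slow* blocks of $9T+1$ coordinates, $k\in[r]$ | $\tau_k=\lambda_0k^2/(12r^2)$ | $\beta$ in the first coordinate of each block, $0$ in the others |

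The proof has four steps.

1. Bounded gradients and few bits force the recurrence to amplify noise only mildly, on average over the fast eigenvalues (Lemma 2).
2. These eigenvalues discretize the harmonic measure of their interval as seen from $0$. The average bound therefore gives a bound on a complex disc around $0$ (Lemma 3).
3. On that disc the recurrence is close to a polynomial of degree below $r$. It cannot separate the margin coordinate from the slow blocks (Lemma 4).
4. The method cannot distinguish the sample from the population (Lemma 5).

## 6 Conclusion

We showed that the $1/\gamma$ and $1/(\gamma T^2)$ rates of accelerated Perceptrons are optimal up to logarithms among finite-precision gradient methods with bounded risk and few adaptive bits. Three questions remain open: whether the overflow rule can be removed, whether the speed-up of $\sqrt b$ permitted by Theorem 3 is attainable, and whether a similar bound holds for the $p$-norm Perceptron.

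## Appendix A. Standard Inequalities

- **(F1)** If $\mathbf z\sim\mathcal N(0,I)$ and $x\ge0$, then $\Pr[\|M\mathbf z\|>\|M\|_F+x\|M\|]\le e^{-x^2/2}$.
- **(F2)** For $D\ge T$, the least singular value of a $T\times D$ standard Gaussian matrix is below $\sqrt D-\sqrt T-x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001).
- **(F3)** The total variation distance between $\mathcal N(\mathbf x,\sigma^2I)$ and $\mathcal N(\mathbf y,\sigma^2I)$ is at most $\|\mathbf x-\mathbf y\|/(2\sigma)$.
- **(F4)** (A. A. Markov) If a real polynomial of degree at most $T$ has absolute value at most $1$ on $[0,1]$, then its derivative has absolute value at most $2T^2$ there.

## Appendix B. Proofs for Section 4

### B.1 Proof of Proposition 1

The function $f=\log R$ is convex and $1$-smooth, with $f(\mathbf 0)=0$ and $\nabla f=-G$. Every convex combination of the answers $\mathbf g_t$ has norm in $[\gamma-\delta,2]$. For (1), set $\mathbf g_T=G(\mathbf v_T)$ in the analysis.

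Given vectors $\mathbf w_s$ of norm at most $2$, define
$$\mathbf x_t=\frac14\sum_{s\le t}s\,\mathbf w_s,\qquad\Psi_t=f(\mathbf x_t)+\frac18\sum_{s\le t}s\|\mathbf w_s\|^2+\frac{B_t}8\|\mathbf m_t\|^2 .$$
By the Jensen and AM–GM inequalities, the last two terms sum to at least $\|\mathbf m_t\|\|\mathbf x_t\|$. Since $\|\mathbf x_t\|\le B_t/2$,
$$f(\mathbf x_t)+\gamma\|\mathbf x_t\|\le\Psi_t+B_t\delta/2.\tag{4}$$
Expanding squares and using $t\mathbf g_t=B_t\mathbf m_t-B_{t-1}\mathbf m_{t-1}$ gives
$$\Psi_t-\Psi_{t-1}=f(\mathbf x_t)-f(\mathbf x_{t-1})+\frac t4\mathbf g_t^\top\mathbf w_t+\frac{B_t}8\|\mathbf m_t-\mathbf w_t\|^2-\frac{B_{t-1}}8\|\mathbf m_{t-1}-\mathbf w_t\|^2.\tag{5}$$

*Method (1).* Take $\mathbf w_t=(B_{t-1}\mathbf m_{t-1}+t\mathbf g_{t-1})/B_t$, so that $\mathbf x_t=\mathbf v_t$. Let $\Delta=\|G(\mathbf v_t)-G(\mathbf v_{t-1})\|$. Convexity and smoothness give
$$f(\mathbf v_t)-f(\mathbf v_{t-1})\le-\tfrac t4G(\mathbf v_t)^\top\mathbf w_t-\tfrac12\Delta^2.$$
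Moreover, $B_t\|\mathbf m_t-\mathbf w_t\|^2\le2\|\mathbf g_t-\mathbf g_{t-1}\|^2\le4\Delta^2+16\delta^2$. So (5) is at most $t\delta/2+2\delta^2\le t\delta$. By (4),
$$f(\mathbf v_t)+\gamma\|\mathbf v_t\|\le\tfrac32B_t\delta.$$
For $\delta=0$ this gives $R(\mathbf v_t)\le1$.

*Method (2).* Take $\mathbf w_t=\mathbf m_t$, so that $\mathbf x_t=\mathbf s_t$. Convexity and smoothness at $\mathbf u_t$ give
$$f(\mathbf s_t)-f(\mathbf s_{t-1})\le-\tfrac t4G(\mathbf u_t)^\top\mathbf m_t+\tfrac{t^2}{32}\|\mathbf m_t-\mathbf m_{t-1}\|^2.$$
Since $t^2/32\le B_{t-1}/8$ for $t\ge2$, (5) yields $\Psi_t\le\frac18+B_t\delta/2$.

To treat the query, replace only the last vector $\mathbf w_t$ by $\mathbf m_{t-1}$, so that $\mathbf x_t=\mathbf u_t$. By convexity, (5) is then at most
$$\tfrac{t\delta}2+\tfrac{B_t}8\|\mathbf m_t-\mathbf m_{t-1}\|^2\le\tfrac{t\delta}2+4,$$
where we used $\|\mathbf m_t-\mathbf m_{t-1}\|\le8/(t+1)$.

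*Conclusion.* Since $B_t\delta\le1$, every query and output $\mathbf v$ of either method has $f(\mathbf v)+\gamma\|\mathbf v\|\le6$. So there is no overflow, and
$$\min_i\mathbf a_i^\top\mathbf v\ge-\log n-f(\mathbf v)\ge\gamma\|\mathbf v\|-\log n-6.$$
Each output has norm at least $(\gamma-\delta)B_T/4\ge\gamma T^2/16$, which finishes the proof. ∎

### B.2 Proof of Theorem 2

Let $\eta_t=\sum_{s<t}h_{t,s}$. We first show that $\eta_t\le2T^2$.

Fix $\lambda\in(0,1)$ and a small $\xi>0$. Take $n/2$ copies of each of the two points $(\xi^2,\ \xi\pm\sqrt\lambda)$. They are separable, and
$$\log R(x,y)=-\xi^2x-\xi y+\log\cosh(\sqrt\lambda\,y).$$
Define polynomials by $Q_t(\lambda)=\sum_{s<t}h_{t,s}(1-\lambda Q_s(\lambda))$. By induction, $\mathbf v_t=(\xi^2\eta_t,\ \xi Q_t(\lambda)+o(\xi))$ as $\xi\to0$. Therefore
$$0\ge\log R(\mathbf v_t)=\frac{\xi^2}{2\lambda}\big((1-\lambda Q_t(\lambda))^2-1\big)+o(\xi^2).$$
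So $|1-\lambda Q_t(\lambda)|\le1$ on $[0,1]$. This polynomial has degree below $T$ and derivative $-\eta_t$ at $0$. By (F4), $\eta_t\le2T^2$.

Now let
$$\beta^2=\min\Big\{2\gamma^2,\ \frac{\log((n-1)/3)}{4T^2}\Big\}.$$
Take $n-1$ copies of $(\gamma,\beta)$ and one copy of $(\gamma,-\beta)$. These points lie in the unit disc and have maximal margin $\gamma$.

The second coordinate of $\mathbf v_t$ is at most $\beta\eta_t$. So the weight of the last example in $G(\mathbf v_t)$, divided by the total weight of the others, is at most $e^{2\beta^2\eta_t}/(n-1)\le1/3$. Hence every $G(\mathbf v_t)$ has first coordinate $\gamma$ and second coordinate at least $\beta/2$.

A nonnegative combination $\mathbf v$ with total weight $\eta$ then satisfies $\|\mathbf v\|\ge\gamma\eta$, and
$$(\gamma,-\beta)\cdot\mathbf v\le\eta\Big(\gamma^2-\frac{\beta^2}2\Big)\le\Big(\gamma-\frac{\beta^2}{2\gamma}\Big)\|\mathbf v\|.\qquad∎$$

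## Appendix C. Proof of Theorem 3

We use the notation of Section 5.2, and write $\mathbf a_i=\boldsymbol\mu+\Lambda^{1/2}\mathbf z_i$ with independent standard Gaussian vectors $\mathbf z_i$. The dimension is $d=1+N+r(9T+1)\le40N$. Let $\rho=2\sqrt\ell$. The distribution does not depend on the method, so we fix the method's seed.

### C.1 The Data Are Admissible

**Lemma 1.** *We have $\operatorname{tr}\Lambda\le1/225$, $\|\Lambda\|\le1/(450\ell)$ and $\|\boldsymbol\mu\|\le0.51$. Assumption 1 holds with probability at least $1-2e^{-2\ell}$.*

*Proof.* Average the identity $(1-q^2)/|1-qe^{\mathrm i\theta}|^2=\sum_{p\in\mathbb Z}q^{|p|}e^{\mathrm ip\theta}$ over the $N$-th roots of unity. Since $q^N\le1/2$ and $1/(1-q^2)\le T$,
$$\sum_{j=1}^N\lambda_j=\frac{\lambda_0N}{1-q^2}\cdot\frac{1+q^N}{1-q^N}\le3\lambda_0NT.$$
The slow blocks contribute at most $r(9T+1)\lambda_0/12\le\lambda_0NT$ to the trace. Also,
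$$\|\Lambda\|=\lambda_0(T+1)^2\le2\lambda_0T^2\le\frac1{450\ell},$$
and (3) gives $\|\boldsymbol\mu\|\le\gamma+\beta\sqrt r\le0.51$.

By (F1) with $x=\sqrt{22\ell}$, each $\|\Lambda^{1/2}\mathbf z_i\|$ is at most $0.3$, except with probability $e^{-11\ell}$. Take a union bound over the examples. Finally, let $\mathbf w^*$ be the unit vector of the margin coordinate, in which every example equals $\gamma$. ∎

### C.2 Few Bits Force Stability

The *population run* is Protocol 1 with $\log R$ and $G$ replaced by
$$f^\circ(\mathbf v)=-\boldsymbol\mu^\top\mathbf v+\tfrac12\|\mathbf v\|_\Lambda^2,\qquad G^\circ(\mathbf v)=\boldsymbol\mu-\Lambda\mathbf v.$$
We analyze this run first, and draw all of its noise in advance.

A *pattern* consists of one of the method's possible arrays $(h_{t,s})$ and a nonempty set $J\subseteq[T]$. There are at most $2^{(b+1)T}$ patterns. For a pattern, let $H$ be the strictly lower triangular matrix $(h_{t,s})_{t,s\in J}$. For complex $z$ and real $\lambda$, define
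$$P(z)=(I+zH)^{-1},\qquad U(\lambda)=\tfrac12\log\det\big(I+\sigma^2P(\lambda)^\top P(\lambda)\big).$$
The entries of $P$ are polynomials of degree below $T$. We have $U(\lambda)\ge0$ and $\sigma\|P(\lambda)\|\le e^{U(\lambda)}$. Call the pattern *stable* if $\sum_{j=1}^NU(\lambda_j)\le N$.

Suppose the run uses this array, and $J$ is the set of rounds without overflow up to some time. Consider a coordinate with mean $\mu$ and variance $\lambda$. Let $\mathbf e\in\mathbb R^J$ list its noise over the rounds in $J$. The list $\mathbf y$ of its gradient entries satisfies $\mathbf y=\mu\mathbf 1-\lambda H\mathbf y+\mathbf e$, so
$$\mathbf y=P(\lambda)(\mu\mathbf 1+\mathbf e).\tag{6}$$

**Lemma 2.** *With probability at least $0.999$, the noise has the following three properties.*

1. *For all $t$, $\|(\boldsymbol\nu_t,\nu_t')\|\le1$.*
2. *The noise sequences of the margin coordinate and of the first coordinate of each slow block have norm at most $2\sigma\sqrt T$. In each slow block, the $T\times9T$ noise matrix of the other coordinates has least singular value at least $\sigma\sqrt T$.*
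3. *Every pattern with $\sum_{j=1}^N\|P(\lambda_j)\mathbf e_j\|^2\le9T$ is stable. Here $\mathbf e_j$ lists the noise of fast coordinate $j$ over $J$.*

*Proof.* By Markov's inequality and (3), property 1 fails with probability at most $T(d+1)\sigma^2\le41\ell e^{-\ell}$. By (F1) and (F2) with $x=\sqrt T$, property 2 fails with probability at most $(2r+1)e^{-T/2}\le9\ell e^{-\ell/2}$.

For property 3, fix an unstable pattern and let $X=\sum_j\|P(\lambda_j)\mathbf e_j\|^2$. The $\mathbf e_j$ are independent with law $\mathcal N(0,\sigma^2I)$. Gaussian integration gives
$$\mathbb E\,e^{-X/2}=\exp\Big(-\sum_jU(\lambda_j)\Big)<e^{-N}.$$
So $\Pr[X\le9T]\le e^{9T/2-N}$. The union over all patterns has probability at most
$$2^{(b+1)T}e^{9T/2-(b+\ell)T}\le e^{-(\ell-6)T}.$$
Since $\ell\ge40$, the three bounds sum to less than $0.001$. ∎

### C.3 From the Fast Eigenvalues to a Disc

**Lemma 3.** *For a stable pattern, $\|H^p\|\le e^{24+\ell}(6/\lambda_0)^p$ for all integers $p\ge0$.*

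*Proof.* **Step 1: a zero-free region.** Consider the polynomial
$$D(z)=\det\big((I+zH)^\top(I+zH)+\sigma^2I\big),$$
where the transpose is taken without conjugation. Its degree is at most $2T$. Since $\det(I+\lambda H)=1$, we have $D(\lambda)=e^{2U(\lambda)}$ for real $\lambda$.

We claim that $D(\lambda(1+\xi))\ne0$ for $\lambda>0$ and complex $\xi$ with $|\xi|\le\sigma/4$. With $M=I+\lambda H$, the matrix inside the determinant is
$$K=(1+\xi)^2M^\top M-\xi(1+\xi)(M+M^\top)+(\xi^2+\sigma^2)I.$$
For a complex unit vector $\mathbf x$, put $y=\|M\mathbf x\|$. Then
$$\operatorname{Re}\,\mathbf x^*K\mathbf x\ge\tfrac12y^2-\sigma y+\tfrac{15}{16}\sigma^2>0.$$
So $K$ is invertible, which proves the claim.

**Step 2: from the sum to an integral.** As $\theta$ runs over $[0,2\pi]$, the value $\psi(e^{\mathrm i\theta})$ crosses an interval $[\lambda_-,\lambda_+]$ monotonically twice. Here $\lambda_+/\lambda_-=(2T+1)^2\le9e^\ell$.

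By Step 1, each zero $\alpha$ of $D$ is at distance at least $\sigma\lambda_-/4$ from this interval. The maximum and minimum of $\log|\lambda-\alpha|$ on the interval therefore differ by at most
$$\log\Big(1+\frac{4(\lambda_+-\lambda_-)}{\sigma\lambda_-}\Big)\le\log(36e^{2\ell})\le2.1\ell.$$
This function has at most two monotone pieces, so its total variation on the interval is at most $4.2\ell$.

Up to a constant, $U$ is half the sum of at most $2T$ such functions. Hence $\theta\mapsto U(\psi(e^{\mathrm i\theta}))$ has total variation at most $8.4\ell T\le9N$. The mean of a periodic function differs from its average over $N$ equally spaced points by at most its total variation divided by $N$. By stability,
$$\frac1{2\pi}\int_0^{2\pi}U(\psi(e^{\mathrm i\theta}))\,d\theta\le1+9=10.\tag{7}$$

**Step 3: from the circle to the disc.** For complex unit vectors $\mathbf x,\mathbf y$, let
$$F(\zeta)=\sigma\,\mathbf x^*P(\psi(\zeta))\mathbf y\cdot\Big(\frac{\zeta-q}{1-q\zeta}\Big)^T.$$
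The last factor cancels the pole at $q$, so $F$ is analytic on a neighborhood of the closed unit disc. That factor has modulus $1$ on the unit circle, so $\log|F|\le U\circ\psi$ there.

For $|\zeta|\le1/3$ the Poisson kernel is at most $2$. Since $\log|F|$ is subharmonic and $U\ge0$, (7) gives $|F(\zeta)|\le e^{20}$. On the same disc,
$$\Big|\frac{\zeta-q}{1-q\zeta}\Big|^T\ge\Big(\frac{3q-1}{3-q}\Big)^T=\Big(\frac{2T-1}{2T+3}\Big)^T\ge e^{-4}.$$
Thus $\|P(\psi(\zeta))\|\le e^{24}/\sigma$ for $|\zeta|\le1/3$.

The map $\psi$ is analytic on this disc, vanishes at $0$, and has $|\psi|\ge3\lambda_0/16>\lambda_0/6$ on the boundary. By Rouché's theorem, its image contains every $z$ with $|z|\le\lambda_0/6$. Cauchy's estimate for $P(z)=\sum_p(-zH)^p$ now gives the lemma. ∎

### C.4 The Span Contains No Good Classifier

Call a vector $\mathbf v$ *weak* if
$$\boldsymbol\mu^\top\mathbf v-\gamma_0\|\mathbf v\|\le\|\mathbf v\|_\Lambda.$$
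Positive multiples of a weak vector are weak. A weak vector with $\|\mathbf v\|_\Lambda\ge\rho$ satisfies
$$f^\circ(\mathbf v)+\gamma_0\|\mathbf v\|\ge\tfrac12\rho^2-\rho\ge\ell+2.\tag{8}$$

**Lemma 4.** *On the event of Lemma 2, every vector in the span of the gradients of the population run is weak.*

*Proof.* We use induction on the number of rounds. The zero vector is weak. Suppose the claim holds before round $t$, and let $J$ be the set of rounds up to and including $t$ without overflow. We may assume that $J$ is nonempty.

The queries in $J$ are weak. By (8) and property 1, they have $\|\mathbf v_s\|_\Lambda\le\rho$. By Lemma 1,
$$\|\mathbf g_s\|\le\|\boldsymbol\mu\|+\|\Lambda\|^{1/2}\rho+1\le3\qquad(s\in J).$$
By (6) and property 3, the pattern formed by the run's array and $J$ is stable. So Lemma 3 applies.

*Interpolation at the slow eigenvalues.* For $k\in[r]$, let
$$\omega_k=2(-1)^{k+1}\binom{2r}{r+k}\Big/\binom{2r}r,\qquad\text{so that }|\omega_k|\le2.$$
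The central difference of order $2r$ annihilates polynomials of degree below $2r$. Applying it to $k\mapsto k^{2p}$ gives $\sum_k\omega_k=1$, and $\sum_k\omega_k\tau_k^p=0$ for $1\le p<r$. Hence
$$E:=I-\sum_{k=1}^r\omega_kP(\tau_k)=-\sum_{k=1}^r\omega_k\sum_{p\ge r}(-\tau_kH)^p.$$
Since $\tau_k\le\lambda_0/12$ and $\ell\ge40$, Lemma 3 gives
$$\|E\|\le2r\,e^{24+\ell}\,2^{1-r}=16\ell\,e^{24+\ell}\,2^{-4\ell}\le\sigma.$$

*Bounding the margin coordinate.* Take any $\mathbf v=\sum_{s\in J}c_s\mathbf g_s$. Let $\mathbf v^{(k)}$ be its $k$-th slow block, and set
$$Y=\sum_k\|\mathbf v^{(k)}\|,\qquad\mathbf c_k=P(\tau_k)^\top\mathbf c.$$
By (6), a coordinate of block $k$ with mean $\mu$ and noise $\mathbf e$ has the value $\mathbf c_k^\top(\mu\mathbf 1+\mathbf e)$ in $\mathbf v$. Apply property 2 to the last $9T$ coordinates of the block, extending $\mathbf c_k$ by zeros outside $J$, and then to the first coordinate. This gives
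$$\sigma\sqrt T\|\mathbf c_k\|\le\|\mathbf v^{(k)}\|,\qquad\beta|\mathbf c_k^\top\mathbf 1|\le\|\mathbf v^{(k)}\|+2\sigma\sqrt T\|\mathbf c_k\|\le3\|\mathbf v^{(k)}\|.$$
We have $\mathbf c=\sum_k\omega_k\mathbf c_k+E^\top\mathbf c$ and $\|E\|\le\sigma\le1/2$. It follows that
$$\sigma\sqrt T\|\mathbf c\|\le4Y,\qquad\beta|\mathbf c^\top\mathbf 1|\le6Y+\beta\sigma\sqrt T\|\mathbf c\|\le10Y.$$
By (6) with $\lambda=0$ and property 2, the margin coordinate $v_0$ of $\mathbf v$ satisfies
$$|v_0|\le\gamma|\mathbf c^\top\mathbf 1|+2\sigma\sqrt T\|\mathbf c\|\le(10\gamma/\beta+8)Y.$$
Since $\gamma\varepsilon=\beta^2$ and $\varepsilon\le\beta$,
$$\boldsymbol\mu^\top\mathbf v-\gamma_0\|\mathbf v\|\le\varepsilon|v_0|+\beta Y\le19\beta Y.$$
Finally, the Cauchy–Schwarz inequality gives
$$Y\le\Big(\sum_k\tau_k^{-1}\Big)^{1/2}\|\mathbf v\|_\Lambda\le\frac{18\ell}{\sqrt{\lambda_0}}\|\mathbf v\|_\Lambda.$$
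By (3), $19\cdot18\,\ell\beta/\sqrt{\lambda_0}=10260\,\ell T\sqrt{(b+\ell)\gamma\varepsilon}\le1$. So $\mathbf v$ is weak. ∎

### C.5 From the Population to the Sample

**Lemma 5.** *Fix a weak vector $\mathbf v$. The total variation distance between the answers to $\mathbf v$ of the sample oracle and of the population oracle has expectation at most $4e^{-\ell}$ over the sample.*

*Proof.* First suppose that $\|\mathbf v\|_\Lambda\le\rho$. Put
$$\mathbf u=\Lambda^{1/2}\mathbf v,\qquad W_i=\exp(-\mathbf z_i^\top\mathbf u-\|\mathbf u\|^2/2),\qquad\mathbf y_i=W_i\Lambda^{1/2}(\mathbf z_i+\mathbf u).$$
With bars denoting averages over $i$,
$$\log R(\mathbf v)=f^\circ(\mathbf v)+\log\overline W,\qquad G(\mathbf v)=G^\circ(\mathbf v)+\overline{\mathbf y}/\overline W.$$
Gaussian integration and Lemma 1 give $\mathbb EW_i=1$, $\mathbb E\mathbf y_i=\mathbf 0$, and
$$\mathbb EW_i^2=e^{\|\mathbf u\|^2}\le e^{4\ell},\qquad\mathbb E\|\mathbf y_i\|^2=e^{\|\mathbf u\|^2}\big(\operatorname{tr}\Lambda+\|\mathbf u\|_\Lambda^2\big)\le e^{4\ell}.$$
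By Chebyshev's inequality, $|\overline W-1|$ and $\|\overline{\mathbf y}\|$ are both at most $e^{-2\ell}$, except with probability $2e^{8\ell}/n\le2e^{-\ell}$. In that case the value and the gradient are each within $2e^{-2\ell}$ of their population versions. Both oracles apply the same rule to the noisy pair. By (F3), their answers are then within $2e^{-\ell}$ in total variation.

Now suppose that $\|\mathbf v\|_\Lambda>\rho$, and let $\mathbf v'=\rho\mathbf v/\|\mathbf v\|_\Lambda$. The function $\Phi=\log R+\gamma_0\|\cdot\|$ is convex and vanishes at $\mathbf 0$. By the first case and (8), $\Phi(\mathbf v')\ge\ell+1$, except with probability $2e^{-\ell}$. Convexity then gives $\Phi(\mathbf v)\ge\ell+1$. So both oracles report overflow unless $\nu_t'\le-1$, which has probability at most $\sigma^2$. ∎

### C.6 Completing the Proof

Given the sample, couple the real run with the population run. While their histories agree, use a maximal coupling of the next answers. After a disagreement, let them proceed independently. The conditional law of the population run does not depend on the sample, so that run is independent of the sample.

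By Lemmas 2 and 4, all queries and the output of the population run are weak with probability at least $0.999$. By Lemma 5 and independence, the probability that the first disagreement occurs at a weak query is at most $4Te^{-\ell}\le4e^{-\ell/2}$.

Condition on a weak output $\mathbf v$ of the population run. The numbers $\mathbf a_i^\top\mathbf v$ are independent Gaussians with standard deviation $\|\mathbf v\|_\Lambda$ and mean at most $\gamma_0\|\mathbf v\|+\|\mathbf v\|_\Lambda$. Each is at most $\gamma_0\|\mathbf v\|$ with probability at least $\Pr[\mathcal N(0,1)\le-1]>0.15$. This also holds if $\|\mathbf v\|_\Lambda=0$. By Hoeffding's inequality, at least $n/10$ of them are at most $\gamma_0\|\mathbf v\|$, except with probability $e^{-n/200}$.

Together with Lemma 1, the conclusion of Theorem 3 fails with probability at most
$$0.001+4e^{-\ell/2}+e^{-n/200}+2e^{-2\ell}<0.01.\qquad∎$$
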